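# The Price of Nonincreasing Conservativeness in Adaptive Control Barrier Functions Under Bounded Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive control-barrier-function (CBF) constraint subtracts a margin that covers the parameter estimation error. For exact data, Gutierrez and Hoagg give a closed-form margin that is nonincreasing and vanishes under persistency of excitation. We ask how close such a margin can stay to the smallest margin allowed by the data, over an unbounded horizon, when the data contain an arbitrarily small worst-case disturbance. Let $p$ be the number of parameters, and let $\kappa\ge1$ be the factor by which the margin may exceed its earlier values. Let $V$ be a Vapnik–Chervonenkis dimension associated with the margins, which is at most polynomial in the length of their formula. If $\kappa^2\ln V\le p/20$ and $p$ is large, then every deterministic scheme loses a factor $2^{\Omega(p/(\kappa^2\ln V))}$ on some persistently exciting data sequence. Without the monotonicity requirement, a factor $2\sqrt p$ suffices. For $V\ge p^9$, we construct polyhedral margins that match the exponent up to a constant for each fixed $\kappa>1$, up to $O((\ln\ln V)^2)$ for $\kappa=1$, and up to $O(\ln^2\kappa)$ for large $\kappa$.

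## I. Introduction

A safety filter keeps the state in a prescribed set while changing a desired control as little as possible. Control barrier functions (CBFs) reduce this task to an inequality that is affine in the control [1]. If the model has unknown parameters, then the inequality can be tightened by a margin. Any unnecessary part of this margin excludes controls that are safe.

Adaptive CBF methods [2]–[6] reduce this loss by learning from data. Error bounds have been obtained from set-membership boxes [3], zonotopes [4], and elementwise estimators [5]. Shrinking parameter sets of fixed complexity play a similar role in predictive control [7]. For exact data, Gutierrez and Hoagg [6] obtain a margin that has a closed form, is nonincreasing, and vanishes under persistency of excitation. Their margin comes from a ball, so it is governed by the least accurately known direction. A natural improvement would tolerate disturbances and be nearly as small as the data allow in every direction, while remaining simple and nonincreasing.

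The closest earlier results are geometric. John's theorem [8] approximates one symmetric convex body in $\mathbb R^p$ by an ellipsoid within a factor $\sqrt p$. Finer approximations and counting obstructions appear in [9], [10]. For a monotone sequence of bodies with aspect ratio $A$, monotone ellipsoids achieve a factor $O(\sqrt{p\ln(1+A)})$ [11]; see also [12]. A lower bound $\Omega(p\ln A/\ln p)$ is known for a class of monotone ellipsoid algorithms on nonsymmetric bodies [13]. These results leave open whether another simple shape, or a relaxed form of monotonicity, gives a polynomial factor that is independent of $A$.

This article has two main results. First, no such shape exists. Every margin with a formula of polynomial length loses a factor $2^{\Omega(p/\ln p)}$, even if it may rise to any constant multiple of its earlier values. The loss remains superpolynomial if the permitted multiple is $p^{1/2-\varepsilon}$, whereas it falls to $2\sqrt p$ if the permitted multiple is $\sqrt p$. Second, we construct margins that nearly attain the lower bound for complexities ranging from polynomial to exponential.

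The lower bound applies to deterministic schemes with unlimited memory and computation. It uses a worst-case disturbance with a positive bound, which is absent from [6], and it concerns guarantees that hold at all resolutions. Proposition 2 and Remark 1 show that neither restriction can be dropped. Safety methods that do not certify a margin are outside its scope.

## II. Notation

The Lie derivative of $\psi$ along $f$ is $L_f\psi\triangleq\psi'f$, the Euclidean norm is $\|\cdot\|$, and $e_i$ is the $i$th coordinate vector. For $A\subset\mathbb R^d$, let $\operatorname{aco}A$ be the convex hull of $A\cup(-A)\cup\{0\}$.

A *symmetric body* is a compact convex set $D=-D$ with nonempty interior, and $\|\cdot\|_D$ is the norm whose unit ball is $D$. An *$r$-spanner* of $D$ is a finite set $A\subset D$ such that $D\subset r\operatorname{aco}A$.

A family of sets *shatters* a finite set $X$ if every subset of $X$ is the intersection of $X$ with a member of the family. The Vapnik–Chervonenkis (VC) dimension is the largest size of a shattered set. For a matrix $T$, the notation $T^{-1}E$ means the preimage of $E$.

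We use John's theorem [8] in the following form. If the smallest-volume ellipsoid containing a symmetric body $D\subset\mathbb R^d$ is the unit ball, then $I_d=\sum_ic_iv_iv_i^{\rm T}$ for some $c_i>0$ and at most $d(d+1)/2$ unit vectors $v_i\in D$. In particular, these vectors form a $\sqrt d$-spanner of $D$, and the ellipsoid lies in $\sqrt dD$.

## III. Problem Formulation

We study the system
$$\dot x=f(x)+\phi(x)\theta_*+g(x)u+w,\tag{1}$$
where $\theta_*\in\Theta$ is unknown, and $\Theta\subset\mathbb R^p$ is a known compact convex set with nonempty interior. We assume $p\ge2$. The disturbance satisfies $\|w(t)\|_\infty<\bar w$, where $\bar w>0$ is known.

As in [6], integrating (1) over $[k,k+1]$ gives the regression
$$y_k=\Phi_k\theta_*+w_k,\qquad\|w_k\|_\infty<\bar w,\tag{2}$$
where $\Phi_k\triangleq\int_k^{k+1}\phi\,{\rm d}t$ and $y_k\triangleq x(k+1)-x(k)-\int_k^{k+1}(f+gu)\,{\rm d}t$. A *data sequence* is any sequence $(\Phi_k,y_k)$ that satisfies (2) for some $\theta_*\in\Theta$.

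Define the consistent set and its half-width by
$$K_k\triangleq\{\theta\in\Theta:\|y_i-\Phi_i\theta\|_\infty\le\bar w\text{ for all }i<k\},$$
$$\omega_k(a)\triangleq\tfrac12\max_{\theta,\theta'\in K_k}a^{\rm T}(\theta-\theta').$$
The strict inequality in (2) implies that $K_k$ has nonempty interior. Hence, $\omega_k$ is a norm, and it is nonincreasing in $k$.

**Definition 1.** A *scheme* is a deterministic rule that, for every data sequence, maps the samples with index less than $k$ to an estimate $\theta_k\in\mathbb R^p$ and a *margin* $\mu_k:\mathbb R^p\to[0,\infty)$ such that
$$|a^{\rm T}(\theta_k-\theta)|\le\mu_k(a)\quad\text{for all }a\in\mathbb R^p,\ \theta\in K_k.\tag{3}$$

Let $\psi$ be a barrier function, let $\alpha$ be an extended class-$\mathcal K$ function, and let $a=L_\phi\psi(x)^{\rm T}$. On $[k,k+1)$, a scheme yields the constraint
$$L_f\psi+L_g\psi\,u+a^{\rm T}\theta_k-\mu_k(a)-\bar w\|\psi'\|_1+\alpha(\psi)\ge0.\tag{4}$$
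The ideal constraint has $a^{\rm T}\theta_*$ in place of $a^{\rm T}\theta_k-\mu_k(a)$. The difference is the *conservativeness*
$$c_k(a)\triangleq a^{\rm T}(\theta_*-\theta_k)+\mu_k(a)\in[0,2\mu_k(a)].$$
Thus, (4) implies the ideal constraint. The margin in [6] is $\mu_k(a)=\nu_k\|a\|$, where $\nu_k$ is nonincreasing.

Condition (3) forces $\mu_k\ge\omega_k$. Conversely, (3) holds if $\theta_k\in K_k$ and $\mu_k\ge2\omega_k$. We therefore use $\omega_k$ as the benchmark.

The *error set* of a margin $\mu$ is the closed set
$$E(\mu)\triangleq\{\xi\in\mathbb R^p:|a^{\rm T}\xi|\le\mu(a)\text{ for all }a\}.$$

**Definition 2.** A scheme has:

- *price* $\rho$ if $\mu_k\le\rho\,\omega_k$ for all data sequences and all $k$;
- *overshoot* $\kappa\ge1$ if $\mu_{k'}\le\kappa\mu_k$ for all data sequences and all $k'\ge k$;
- *complexity* $V$, where $V\ge2$ is an integer, if the family of all sets $T^{-1}E(\mu)$ has VC dimension at most $V$. Here, $T\in\mathbb R^{p\times p}$ and $\mu$ is any margin that the scheme can output.

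Overshoot 1 is the monotonicity property of the margin in [6].

To relate complexity to formulas, say that a scheme has *size* $s\ge p$ if each of its margins can be written as
$$\mu(a)=\inf\{\gamma_1:\gamma\in\mathbb R^s,\ \mathcal P(\zeta,a,\gamma)\}$$
for some $\zeta\in\mathbb R^s$. Here, $\mathcal P$ is one fixed Boolean combination of at most $s$ polynomial inequalities of degree at most 2.

Any expression built from arithmetic operations, square roots, minima, and maxima has this form, with $\gamma$ listing the intermediate values. The same is true of the value of a linear, second-order cone, or semidefinite program. In each case, $s$ is polynomial in the length of the description. No restriction is placed on how $\zeta$ is computed from the data.

**Proposition 1.** A scheme of size $s$ has complexity $s^{C}$, where $C$ is an absolute constant.

*Proof.* We have $\xi\in T^{-1}E(\mu)$ if and only if
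$$\text{for all }(a,\gamma):\quad\mathcal P(\zeta,a,\gamma)\ \Rightarrow\ |a^{\rm T}T\xi|\le\gamma_1.$$
This formula has at most $2s$ quantified variables, $3s^2$ free variables, and $s+2$ polynomials of degree at most 3.

By [15], a formula with one block of $n_1$ quantified variables, $n_0$ free variables, and $m$ polynomials of degree at most $\Delta\ge2$ is equivalent to a quantifier-free formula in which the number and degrees of the polynomials are at most $(m\Delta)^{O(n_0n_1)}$. Here, that bound is $2^{s^{O(1)}}$.

By [16], a family defined by a Boolean combination of $m$ polynomial inequalities of degree at most $\Delta$ in $n_2$ real parameters has VC dimension at most $2n_2\log_2(8e\Delta m)$. Applying this bound to the parameters $(\zeta,T)$ gives the result. ∎

The next result records two baselines. A short formula has polynomial price if either the monotonicity requirement or the disturbance is removed.

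**Proposition 2.** There are schemes with margins of the form $\mu_k(a)=\|R_ka\|$ that have:

(a) overshoot $\sqrt p$ and price $2\sqrt p$;

(b) overshoot 1 and price $2p$, in the disturbance-free case $w=0$, $\bar w=0$.

*Proof.* Choose $\theta_k\in K_k$. Let $Z_k\triangleq(K_k-K_k)/2$, whose support function is $\omega_k$. John's theorem gives a quadratic form $Q_k$ on $\operatorname{span}Z_k$ such that $Z_k\subset\{Q_k\le1\}\subset\sqrt pZ_k$.

For (a), let $\mu_k$ be the support function of $2\{Q_k\le1\}$. Then, $2\omega_k\le\mu_k\le2\sqrt p\,\omega_k$, which gives both claims.

For (b), every change of $K_k$ lowers its dimension, so at most $p$ distinct sets of positive dimension occur. Let $\bar Q_k$ be the sum of the forms of those seen up to step $k$, restricted to $\operatorname{span}Z_k$. The ellipsoids $\{\bar Q_k\le p\}$ are nested and lie between $Z_k$ and $pZ_k$. Let $\mu_k$ be twice their support function. ∎

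Our objective is to determine $\rho_*(p,V,\kappa)$, the infimum of the prices of schemes with complexity $V$ and overshoot $\kappa$, when $\bar w>0$.

## IV. Lower Bound on Conservativeness

Fix a scheme with complexity $V$ and overshoot $\kappa$, and fix $\theta_*\in\operatorname{int}\Theta$. After a translation, $\theta_*=0$. In this section, only the first rows of $\Phi_k$ and $y_k$ are nonzero, and we denote them by $\varphi_k^{\rm T}$ and $y_k$.

Choose $\sigma\in(0,1]$ such that $\sigma\|\theta\|_\infty\le\bar w$ on $\Theta$. For $0<\|a\|\le1$ and $0<\varepsilon<\bar w$, a *cut* consists of the $p+2$ samples
$$(\varphi,y)=(a,\bar w-\varepsilon),\ (a,\varepsilon-\bar w),\ (\sigma e_1,0),\ \dots,\ (\sigma e_p,0).\tag{5}$$
These samples satisfy (2). Their effect is to intersect the consistent set with the slab $\{|a^{\rm T}\theta|\le\varepsilon\}$. By scaling $(a,\varepsilon)$, every centered slab of positive width can be obtained in this way.

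A *history* $h$ is a finite list of cuts. Let $K(h)$ and $E(h)$ be the consistent set and the error set after its last sample. Write $h'\succeq h$ if $h'$ extends or equals $h$. Then, $0\in\operatorname{int}K(h)$, and
$$h'\succeq h\quad\Rightarrow\quad E(h')\subset\kappa E(h).\tag{6}$$

The next definition describes points that the scheme can never discard while a given set remains consistent with the data.

**Definition 3.** Let $q\le p$, let $B\subset\mathbb R^q$ be nonempty and compact, and let $X\subset\mathbb R^q$ be finite. A history $h$ *locks* $(B,X)$ if there is a nonempty open set $\mathcal U\subset\mathbb R^{p\times q}$ such that every $T\in\mathcal U$ satisfies:

- (L1) $TB\subset\operatorname{int}K(h)$;
- (L2) $TX\subset E(h')$ for all $h'\succeq h$ such that $TB\subset\operatorname{int}K(h')$.

Since $\mathcal U$ is open, $TB$ can be tilted slightly into unused directions. The next result uses such tilts to turn one locked point into many.

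**Lemma 1.** Let $h$ lock $(B,\{z\})$. Let $b\in\mathbb R^q$ satisfy $|b^{\rm T}\xi|\le1$ for all $\xi\in B$, and let $G\triangleq b^{\rm T}z$. If $q+d\le p$ and $A\subset\mathbb R^d$ is finite, then $h$ locks
$$\big(B\times\operatorname{aco}A,\ \{(z,Gv):v\in A\}\big).$$

*Proof.* Let $B'\triangleq B\times\operatorname{aco}A$. For $v\in A$, define the linear map $J_v\xi\triangleq(\xi,(b^{\rm T}\xi)v)$. Then, $J_vB\subset B'$ and $J_vz=(z,Gv)$. Define
$$\mathcal U'\triangleq\{T':T'B'\subset\operatorname{int}K(h),\text{ and }T'J_v\in\mathcal U\text{ for all }v\in A\}.$$
This set is open, and it contains $[\,T\ \ 0\,]$ for each $T\in\mathcal U$. Condition (L1) holds by definition.

Let $T'\in\mathcal U'$ and $h'\succeq h$ satisfy $T'B'\subset\operatorname{int}K(h')$. Then, $T'J_vB\subset\operatorname{int}K(h')$. Applying (L2) to $T'J_v\in\mathcal U$ gives $T'J_vz\in E(h')$, as required. ∎

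The next result shows that if the scheme must always retain one of finitely many points, then one of them can be locked after scaling by $1/\kappa$.

**Lemma 2.** Let $h$ lock $(B,X)$, and let $Y\subset\mathbb R^q$ be finite. Assume that every set $T^{-1}E(h')$ that contains $X$ also meets $Y$. Then, there are $h_*\succeq h$ and $z\in Y$ such that $h_*$ locks $(B,\{z/\kappa\})$.

*Proof.* Call $(h',T)$ *admissible* if $h'\succeq h$, $T\in\mathcal U$, and $TB\subset\operatorname{int}K(h')$. Admissible pairs exist by (L1). Define
$$O(h',T)\triangleq\{\xi\in Y:T\xi/\kappa\notin E(h'')\text{ for some }h''\preceq h'\}.$$
Since $Y$ is finite, some admissible pair $(h_*,T_*)$ maximizes the size of this set. Let $O_*\triangleq O(h_*,T_*)$.

By (L2), $T_*X\subset E(h_*)$. Hence, $T_*z\in E(h_*)$ for some $z\in Y$. By (6), $T_*z/\kappa\in E(h'')$ for all $h''\preceq h_*$, so $z\notin O_*$.

The error sets are closed and $B$ is compact. Thus, $T_*$ has an open neighborhood $\mathcal U_*\subset\mathcal U$ on which $TB\subset\operatorname{int}K(h_*)$ and $O(h_*,T)\supset O_*$. This gives (L1) for $h_*$.

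Now let $T\in\mathcal U_*$ and $h'\succeq h_*$ satisfy $TB\subset\operatorname{int}K(h')$. The pair $(h',T)$ is admissible, and
$$O(h',T)\supset O(h_*,T)\supset O_*.$$
Maximality implies $O(h',T)=O_*$. Therefore, $z\notin O(h',T)$, and in particular $Tz/\kappa\in E(h')$. This gives (L2). ∎

The following theorem is the main lower bound.

**Theorem 1.** Let $\bar w>0$ and $\theta_*\in\operatorname{int}\Theta$. Consider any scheme with complexity $V$ and overshoot $\kappa$, and define
$$d\triangleq\lceil16\kappa^2\ln(V+1)\rceil,\qquad L\triangleq\lfloor(p-1)/d\rfloor.$$
Then, there is a data sequence generated by $\theta_*$, with $0<\|\varphi_k\|\le1$, such that:

(a) $\sum_{i=k}^{k+p+1}\Phi_i^{\rm T}\Phi_i\ge\sigma^2I_p$ for all $k$;

(b) $\bigcap_kK_k=\{\theta_*\}$;

(c) $\displaystyle\limsup_{k\to\infty}\frac{\min\{\mu_k(\varphi_k),c_k(\varphi_k)\}}{\omega_k(\varphi_k)}\ge2^L$.

In particular, $\rho_*(p,V,\kappa)\ge2^L$.

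*Proof.* Let $N\triangleq V+1$. There are unit vectors $v_1,\dots,v_N\in\mathbb R^d$ such that
$$|v_i^{\rm T}v_j|\le1/(2\kappa)\quad\text{for all }i\ne j.\tag{7}$$
Indeed, draw them independently and uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, each pair violates (7) with probability at most $2e^{-d/(8\kappa^2)}\le2/N^2$, and there are fewer than $N^2/2$ pairs. Taking subsets of such vectors is a known way to produce many dissimilar norms [10].

We claim that for each $l\in\{0,\dots,L\}$, every history has an extension that locks some pair $(B,\{z\})$ in $\mathbb R^{1+ld}$ for which there is a vector $b$ satisfying
$$|b^{\rm T}\xi|\le1\ \text{ for all }\xi\in B,\qquad b^{\rm T}z=2^l.\tag{8}$$

For $l=0$, take $B=[-1,1]$ and $z=b=1$, and let $\mathcal U$ be a small neighborhood of 0. Whenever $TB\subset K_k$, we have $\mu_k(a)\ge\omega_k(a)\ge|a^{\rm T}Tz|$ for all $a$. Hence, $Tz\in E(\mu_k)$, which proves (L2).

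Suppose that the claim holds for some $l<L$. The points $z_i\triangleq(z,2^lv_i)$ are $V+1$ distinct points in a space of dimension at most $p$. Padding matrices with zero columns shows that the sets $T^{-1}E(h')$ cannot shatter them. Thus, there is $I\subset\{1,\dots,N\}$ such that none of these sets contains exactly the points $z_i$ with $i\in I$. Equivalently, each of them that contains $X\triangleq\{z_i:i\in I\}$ meets $Y\triangleq\{z_j:j\notin I\}$.

Let $B'\triangleq B\times\operatorname{aco}\{v_i:i\in I\}$. Lemma 1 shows that $(B',X)$ is locked. Lemma 2 then gives an extension that locks $(B',\{z_j/\kappa\})$ for some $j\notin I$. Let $b'\triangleq(0,2\kappa v_j)$. By (7), $|b'^{\rm T}\xi|\le1$ on $B'$, and $b'^{\rm T}z_j/\kappa=2^{l+1}$. This proves the claim.

Next, fix $\eta>0$ and apply the claim with $l=L$. Since $\mathcal U$ is open and $1+Ld\le p$, some $T\in\mathcal U$ has full column rank. Choose $a$ such that $T^{\rm T}a=b$, and append the cut $|a^{\rm T}\theta|\le1+\eta$. Let $k$ be the resulting number of samples. By (L1) and (8), $TB\subset\operatorname{int}K_k$, so (L2) gives $Tz\in E(\mu_k)$. Thus, for all real $\beta$,
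$$\mu_k(\beta a)\ge|\beta|2^L,\qquad\omega_k(\beta a)\le|\beta|(1+\eta).\tag{9}$$

Append the same cut again, choosing the sign of its first regressor $\varphi_k$ so that $\varphi_k^{\rm T}(\theta_*-\theta_k)\ge0$. Since $\varphi_k$ is a nonzero multiple of $a$,
$$c_k(\varphi_k)\ge\mu_k(\varphi_k)\ge\frac{2^L}{1+\eta}\,\omega_k(\varphi_k).$$
Then, append the $p$ cuts $|e_i^{\rm T}\theta|\le\eta$.

This construction can start from any history. Performing it successively for $\eta=1,\frac12,\frac13,\dots$ gives one data sequence that satisfies (b) and (c). By (5), any $p+2$ consecutive regressors include $\sigma e_1,\dots,\sigma e_p$, which gives (a). ∎

Combining Theorem 1 with Proposition 1 gives a statement about formulas.

**Corollary 1.** There is an absolute constant $c>0$ such that, if $\bar w>0$, then every scheme with size $s$ and overshoot $\kappa$ has price at least $2^{\lfloor cp/(\kappa^2\ln s)\rfloor}$.

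For polynomial size and $\kappa\le p^{1/2-\varepsilon}$ with fixed $\varepsilon>0$, the price is therefore $2^{\Omega(p^{2\varepsilon}/\ln p)}$. Proposition 2(a) shows that the threshold exponent $1/2$ is sharp.

**Remark 1.** Suppose that $\Theta$ is a polytope and that a scheme needs to work only while $r\|a\|\le\omega_k(a)\le R\|a\|$ for known $r,R>0$. Applying [11] to the sets $\{\omega_k\le1\}$ gives overshoot 1 and price $O(\sqrt{p\ln(1+R/r)})$. Hence, forcing an exponential price on every scheme requires doubly exponentially thin consistent sets. Theorem 1 shows that this mild dependence on resolution cannot be removed at polynomial cost.

## V. Safe and Nearly Optimal Margins

Let $\theta_0\in\Theta$, and let $\theta_k$ be the Euclidean projection of $\theta_{k-1}$ onto $K_k$. Since $\theta_*\in K_k$, the error $\|\theta_k-\theta_*\|$ is nonincreasing, as in [6].

The sets $D_k\triangleq\{a:\omega_k(a)\le1\}$ form an increasing sequence of symmetric bodies. We construct symmetric polytopes $P_k\subset D_k$ and use the margin
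$$\mu_k(a)\triangleq2\|a\|_{P_k}\ge2\omega_k(a),\tag{10}$$
which satisfies (3). If $P_k=\operatorname{aco}A$ with $|A|\le m$, then we say that the margin has $m$ *generators*. It can be evaluated by a linear program with $2m$ variables. The updates below use all of $K_k$, and we make no claim about their running time.

Split the coordinates into $\lceil p/d\rceil$ consecutive blocks of size at most $d$. Let $W_l$ be the subspace supported on the first $l$ blocks, with $W_0=\{0\}$, and let $\pi_l$ extract block $l$. For a symmetric body $D\subset\mathbb R^p$, define the symmetric body $D^l\triangleq\pi_l(D\cap W_l)$. The next result combines spanners of these lower-dimensional bodies.

**Lemma 3.** Let $R>r\ge1$ and $\lambda\ge(1+r)R/(R-r)$. For each $l$, let $A^l$ be an $r$-spanner of $D^l$. For each $v\in A^l$, choose a lift $\hat v\in D\cap W_l$ with $\pi_l\hat v=v$. Define
$$P\triangleq\operatorname{aco}\bigcup_l\{\lambda^{1-l}\hat v:v\in A^l\}.$$
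Then, $P\subset D$, and
$$\|a\|_P\le R\lambda^{l-1}\|a\|_D\quad\text{for all }a\in W_l.\tag{11}$$

*Proof.* The inclusion holds because $\lambda\ge1$. We prove (11) by induction, the case $l=0$ being trivial.

Let $a\in D\cap W_l$, and write $\pi_la=\sum_{v\in A^l}\beta_vv$ with $\sum|\beta_v|\le r$. Then, $a-\sum\beta_v\hat v$ lies in $(1+r)D\cap W_{l-1}$. Hence,
$$\|a\|_P\le r\lambda^{l-1}+(1+r)R\lambda^{l-2}\le R\lambda^{l-1}.\qquad∎$$

We need two known spanner constructions. The first is the usual net argument, and the second is the tensor argument of Barvinok [9].

**Lemma 4.** Let $D$ be a symmetric body of dimension at most $d$.

(a) For $\eta\in(0,1)$, $D$ has a $(1-\eta)^{-1}$-spanner with at most $(3/\eta)^d$ points.

(b) For $\kappa\ge5$, $D$ has a $(\kappa/2)$-spanner with at most $\kappa^{4j}$ points, where $j\triangleq\lceil20d/\kappa^2\rceil$.

*Proof.* For (a), let $A\subset D$ be a maximal set whose pairwise $\|\cdot\|_D$-distances exceed $\eta$. Comparing volumes gives $|A|\le(3/\eta)^d$. Since $D\subset A+\eta D$, comparing support functions gives $(1-\eta)D\subset\operatorname{aco}A$.

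For (b), the set $\hat D\triangleq\operatorname{aco}\{z^{\otimes j}:z\in D\}$ is a symmetric body in the space of symmetric tensors. The dimension $n$ of this space satisfies
$$n\le\binom{d+j}{j}\le\big(e(1+\kappa^2/20)\big)^j\le(\kappa/2)^{2j}.$$
John's theorem gives a $\sqrt n$-spanner of $\hat D$ with at most $n^2\le\kappa^{4j}$ points. These are extreme points of $\hat D$, so they have the form $\pm z_i^{\otimes j}$ with $z_i\in D$. Testing against $\xi^{\otimes j}$ gives
$$\max_{z\in D}|\xi^{\rm T}z|\le n^{1/(2j)}\max_i|\xi^{\rm T}z_i|\quad\text{for all }\xi.$$
Since $n^{1/(2j)}\le\kappa/2$, the points $z_i$ form the required spanner. ∎

Overshoot 1 requires spanners that absorb their discarded points with room to spare. The next result provides them. It uses the observation that old points lie close to a proper subspace, which also underlies Chan's streaming coresets [14].

**Lemma 5.** Let $D_0\subset D_1\subset\cdots$ be any symmetric bodies in $\mathbb R^d$. There are 4-spanners $A_k$ of $D_k$, each depending only on $D_0,\dots,D_k$, such that $|A_k|\le(200d)^{2d}$ and
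$$A_{k-1}\setminus A_k\subset\Big(1-\frac1{4d}\Big)\operatorname{aco}A_k.\tag{12}$$

*Proof.* Write $\|\cdot\|_k$ for $\|\cdot\|_{D_k}$. Define
$$\varepsilon\triangleq\frac1{16d},\qquad\gamma\triangleq\frac{\varepsilon}{12},\qquad s_j\triangleq\Big(1-\frac1{2d}\Big)^j,$$
and note that $s_d\ge1/2$.

For $i\le k$, let $\operatorname{lev}(i,k)$ be the largest $j\in\{0,\dots,d\}$ such that some $j$-dimensional subspace $W$ satisfies $\gamma^j(D_k\cap W)\subset D_i$. Then, $\operatorname{lev}(i,i)=d$, and $\operatorname{lev}(i,k)$ is nonincreasing in $k$.

We maintain records $(z,i)$ with $z\in D_i$. At step $k$, such a record belongs to level $\operatorname{lev}(i,k)$. A record offered to a level is admitted if its $\|\cdot\|_k$-distance from every record already there exceeds $\varepsilon$. Otherwise, it is discarded. Step $k$ proceeds as follows:

1. Remove all records whose level has dropped.
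2. Offer these records, one at a time, to their new levels.
3. Admit new records $(z,k)$, with $z\in D_k$, to level $d$ until no more can be admitted.

The last stage terminates by compactness. Let $A_k$ consist of the points $s_jz$, where $(z,i)$ is a record at level $j$.

First, every point of $D_k$ is within $\varepsilon$ of a record at level $d$. As in Lemma 4(a), $s_d(1-\varepsilon)D_k\subset\operatorname{aco}A_k$. Thus, $A_k$ is a 4-spanner.

Next, let $s_{j'}z\in A_{k-1}\setminus A_k$. Its record dropped from level $j'$ to a level $j<j'$. After step $k$, level $j$ holds a point $z'$, possibly $z$ itself, with $\|z-z'\|_k\le\varepsilon$. Hence,
$$\|s_{j'}z\|_{\operatorname{aco}A_k}\le\frac{s_{j'}}{s_j}+4\varepsilon\le1-\frac1{4d},$$
which proves (12).

It remains to count the records at level $j$ after step $k$. List them as $(z_b,i_b)$ in order of admission to that level, and let $k_b$ be the admission step. Let $i\triangleq\min_bi_b$. Since $\operatorname{lev}(i,k)=j$, there is a $j$-dimensional subspace $W$ such that
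$$\gamma^j(D_k\cap W)\subset D_i.\tag{13}$$

We claim that the $\|\cdot\|_{k_b}$-distance $\delta$ from $z_b$ to $W$ is at most $3\gamma$. Suppose instead that $\delta>3\gamma$, and note that $\delta\le1$. If $\xi\in W$ and $\xi+\beta z_b\in D_{k_b}$, then $|\beta|\le1/\delta$ and $\|\xi\|_k\le\|\xi\|_{k_b}\le2/\delta$. By (13),
$$\|\xi+\beta z_b\|_{i_b}\le\frac{2\gamma^{-j}+1}{\delta}\le\gamma^{-j-1}.$$
The subspace $W+\mathbb Rz_b$ then shows that $\operatorname{lev}(i_b,k_b)\ge j+1$, which is a contradiction.

Choose $\xi_b\in W$ with $\|z_b-\xi_b\|_{k_b}\le3\gamma=\varepsilon/4$. The admission rule implies
$$\|\xi_b-\xi_{b'}\|_{k_{b'}}>\varepsilon/2\quad\text{for all }b<b'.\tag{14}$$
If $j=0$, then (14) allows at most one record.

Let $j\ge1$. By (13), the $j$-dimensional volumes of the sets $D_{k_b}\cap W$ differ by a factor of at most $\gamma^{-j^2}$. Split the records into at most $1+d^2\log_2(1/\gamma)$ groups, within each of which these volumes differ by a factor of at most 2.

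Consider a group with first admission step $t$ and last admission step $t'$. By (14), the sets $\xi_b+\frac\varepsilon4(D_t\cap W)$ for this group are disjoint. They lie in $2(D_{t'}\cap W)$, so the group has at most $2(8/\varepsilon)^j$ records. Summing over groups and levels gives
$$|A_k|\le2(d+1)\big(1+d^2\log_2(192d)\big)(128d)^d\le36d^4(128d)^d\le(200d)^{2d}.\qquad∎$$

The following theorem is the main upper bound.

**Theorem 2.** Let $\bar w>0$, and let $d$ be a positive integer. For each row below, there is a scheme whose estimation error is nonincreasing in norm and whose margins have at most $pM$ generators.

| Case | Overshoot | $M$ | Price |
|---|---|---|---|
| (a) | $1$ | $(200d)^{2d}$ | $10\,(40d)^{p/d}$ |
| (b) | $\kappa\in(1,2]$ | $\big(9/(\kappa-1)\big)^d$ | $4\,\big(10/(\kappa-1)\big)^{p/d}$ |
| (c) | $\kappa\ge5$ | $\kappa^{4\lceil20d/\kappa^2\rceil}$ | $2\kappa\,(\kappa+2)^{p/d}$ |

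Each of these schemes has complexity at most $64p^4M^2$.

*Proof.* Apply Lemma 3 to $D_k=\{\omega_k\le1\}$ to obtain $P_k$, and use the margin (10). There are at most $p$ blocks. By (11), the price is at most $2R\lambda^{p/d}$.

For (b), use Lemma 4(a) with $\eta=(\kappa-1)/(\kappa+1)$, and take
$$r=(1+\kappa)/2,\qquad R=\kappa,\qquad\lambda=10/(\kappa-1).$$
For (c), use Lemma 4(b), and take
$$r=\kappa/2,\qquad R=\kappa,\qquad\lambda=\kappa+2.$$
In both cases, let $k'\ge k$. Each generator $\lambda^{1-l}\hat v$ of $P_k$ satisfies $\hat v\in D_{k'}\cap W_l$. By (11), this generator lies in $\kappa P_{k'}$. Hence, $P_k\subset\kappa P_{k'}$, which gives $\mu_{k'}\le\kappa\mu_k$.

For (a), apply Lemma 5 to the increasing bodies $D_k^l$ in each block, and take $r=4$, $R=5$, and $\lambda=40d$. A point that remains in a spanner keeps its lift, so its generator remains in $P_k$.

Now let $v\in A_{k-1}^l\setminus A_k^l$. By (12), $v=\sum_{z\in A_k^l}\beta_zz$ with $\sum|\beta_z|\le1-1/(4d)$. The vector $\hat v-\sum\beta_z\hat z$ lies in $2D_k\cap W_{l-1}$. Therefore, (11) gives
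$$\|\lambda^{1-l}\hat v\|_{P_k}\le1-\frac1{4d}+\frac{2R}{\lambda}=1.$$
Thus, $P_{k-1}\subset P_k$, which gives overshoot 1.

Finally, if a margin has $m\le pM$ generators, then each set $T^{-1}E(\mu)$ is defined by $2m$ affine inequalities. One such inequality selects at most $(N+1)^{p+1}$ subsets of $N$ points. A shattered set of size $N$ therefore satisfies
$$N\le2m(p+1)\log_2(N+1)\le8mp\sqrt N,$$
so $N\le64p^4M^2$. ∎

Since their price is finite, these margins vanish in every direction in which $\omega_k$ vanishes. No scheme has a vanishing margin in any other direction. The next result compares the upper and lower bounds.

**Corollary 2.** Let $\bar w>0$, let $p$ be sufficiently large, and assume that
$$V\ge p^9,\qquad\Gamma\triangleq\frac{p}{\kappa^2\ln V}\ge20.$$
Then, there are absolute constants $c,C>0$ such that the following hold:

(a) If $\kappa=1$, then $c\,\Gamma\le\ln\rho_*(p,V,\kappa)\le C\,\Gamma(\ln\ln V)^2$.

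(b) For each fixed $\kappa>1$, $\ln\rho_*(p,V,\kappa)$ is of exact order $p/\ln V$. The constants and the required size of $p$ depend only on $\kappa$.

(c) If $\kappa\ge5$, then $c\,\Gamma\le\ln\rho_*(p,V,\kappa)\le C\,\Gamma\ln^2\kappa$.

*Proof.* In Theorem 1, $L\ge\lfloor\Gamma/20\rfloor\ge\Gamma/40$ for large $p$. This gives all three lower bounds.

For the upper bounds, note that $64p^4\le V^{1/2}$ for large $p$. It therefore suffices to choose $d$ in Theorem 2 so that $M\le V^{1/4}$.

For (a), take $d=\lfloor\ln V/(16\ln\ln V)\rfloor$.

For (b), $\rho_*$ is nonincreasing in $\kappa$, so we may assume $\kappa\le2$. Take $d=\lfloor\ln V/(4\ln\frac9{\kappa-1})\rfloor$.

For (c), let $j\triangleq\lfloor\ln V/(16\ln\kappa)\rfloor$, which is positive because $\kappa\le\sqrt p$. Take $d=\lfloor j\kappa^2/20\rfloor$. Then, $M\le\kappa^{4j}\le V^{1/4}$ and $d\ge\kappa^2\ln V/(1280\ln\kappa)$.

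Substituting these values into the prices in Theorem 2 gives the result. ∎

We do not know whether the factors $(\ln\ln V)^2$ and $\ln^2\kappa$ can be removed.

## VI. Integrator with a Steerable Regressor

This section realizes the data of Theorem 1 in closed loop. Consider (1) with state $(\zeta,\chi)\in\mathbb R\times\mathbb R^p$ and dynamics
$$\dot\zeta=\chi^{\rm T}\theta_*+u_1+w_1,\qquad\dot\chi=u_2,\qquad\chi(0)=0.$$
Let the barrier function be $\psi=\zeta$. Then, (4) becomes
$$u_1\ge-\chi^{\rm T}\theta_k+\mu_k(\chi)+\bar w-\alpha(\zeta).\tag{15}$$
This constraint does not involve $u_2$. A filter that minimizes the Euclidean distance to the desired control therefore leaves $u_2$ unchanged.

Let $(\varphi_k,y_k)$ be the sequence from Theorem 1. For $t\in[k,k+1)$, let the desired value of $u_2$ be $2\pi\varphi_k\sin2\pi t$, and let $w_1(t)=y_k-\varphi_k^{\rm T}\theta_*$. Then,
$$\chi(t)=(1-\cos2\pi t)\varphi_k,\qquad|w_1(t)|<\bar w,$$
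and the sampled data are exactly $(\varphi_k,y_k)$, regardless of $u_1$.

Thus, $\chi$ and $u_2$ are bounded, the excitation condition of [6] holds uniformly, and the consistent set shrinks to $\theta_*$. Nevertheless, (9) shows that for each $\eta>0$, there are infinitely many sampling intervals on which the lower bound in (15) exceeds its ideal value by at least
$$\frac{2^L}{1+\eta}\,\omega_k(\chi(t)).$$
On the same intervals, the constraint that minimizes $\chi^{\rm T}\theta$ over $K_k$ has excess at most $2\omega_k(\chi(t))$, and the nonmonotone scheme of Proposition 2(a) has excess at most $4\sqrt p\,\omega_k(\chi(t))$.

## References

[1] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, 2017.

[2] A. J. Taylor and A. D. Ames, "Adaptive safety with control barrier functions," *Proc. Amer. Control Conf.*, 2020.

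[3] B. T. Lopez, J.-J. E. Slotine, and J. P. How, "Robust adaptive control barrier functions: An adaptive and data-driven approach to safety," arXiv:2003.10028, 2020.

[4] M. H. Cohen, M. Mann, K. Leahy, and C. Belta, "Uncertainty quantification for recursive estimation in adaptive safety-critical control," arXiv:2304.01901, 2023.

[5] E. Daş, D. E. J. van Wijk, T. G. Molnar, A. D. Ames, and J. W. Burdick, "Robust adaptive backup control barrier functions," arXiv:2607.20842, 2026.

[6] R. Gutierrez and J. B. Hoagg, "Adaptive control barrier functions with vanishing conservativeness under persistency of excitation," arXiv:2411.12899, 2024.

[7] X. Lu, M. Cannon, and D. Koksal-Rivet, "Robust adaptive model predictive control: Performance and parameter estimation," arXiv:1911.00865, 2019.

[8] F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant*, 1948.

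[9] A. Barvinok, "Thrifty approximations of convex bodies by polytopes," *Int. Math. Res. Not.*, 2014.

[10] G. Pisier, "On the metric entropy of the Banach–Mazur compactum," *Mathematika*, 2015.

[11] Y. Makarychev, N. S. Manoj, and M. Ovsiankin, "Streaming algorithms for ellipsoidal approximation of convex polytopes," *Proc. COLT*, 2022, arXiv:2206.07250.

[12] D. P. Woodruff and T. Yasuda, "High-dimensional geometric streaming in polynomial space," *Proc. FOCS*, 2022.

[13] Y. Makarychev, N. S. Manoj, and M. Ovsiankin, "Near-optimal streaming ellipsoidal rounding for general convex polytopes," arXiv:2311.09460, 2023.

[14] T. M. Chan, "Faster core-set constructions and data-stream algorithms in fixed dimensions," *Comput. Geom.*, 2006.

[15] J. Renegar, "On the computational complexity and geometry of the first-order theory of the reals, Parts I–III," *J. Symbolic Comput.*, 1992.

[16] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Mach. Learn.*, 1995.
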